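\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hnorm}[1]{\lVert #1\rVert_{\HH_\lambda}}
\DeclareMathOperator{\Var}{Var}

\title{The GloptiNets Certificate from a Single Markov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem of Beugnot, Mairal and Rudi, which certifies a lower bound on a periodic function from a median of means of sampled Fourier coefficients. The usual argument has two stages: Chebyshev's inequality on each block of samples, then Hoeffding's inequality on the number of inaccurate blocks. We replace both by one application of Markov's inequality to the product $\prod_j(2+Z_j^2)$, where the $Z_j$ are the normalized block errors. The proof invokes no other tail bound. It keeps the estimator, the hypotheses and the constant of the original theorem, and with $K$ blocks it gives failure probability at most $(3/4)^{K/2}$, which is below the stated $e^{-K/8}$.
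\end{abstract}

\section{Introduction}

A local solver applied to a non-convex function returns a point, but says nothing about how far its value is from the global minimum. Let $f$ be a real function on the torus $\TT^d=\RR^d/\ZZ^d$, let $f_\star=\inf f$, and let $\hat x$ be such a point. A \emph{certificate} for $\hat x$ is a computable number $\epsilon_\delta$ for which
\[
  0\le f(\hat x)-f_\star\le\epsilon_\delta
\]
holds with probability at least $1-\delta$.

The GloptiNets method of \citet{gloptinets} obtains one in two steps: \emph{(a)} it fits a non-negative model $g$ to $f-c$, where $c=f(\hat x)$, and \emph{(b)} it estimates the size of the residual $f-c-g$ from randomly sampled Fourier coefficients. Step \emph{(a)} needs no guarantee, because the certificate is valid for every $g\ge0$. The guarantee for step \emph{(b)} is their Theorem~3, which they single out as their technical contribution. Its proof quotes a deviation bound for the median-of-means (MoM) estimator, and that bound is in turn proved from the inequalities of Chebyshev and Hoeffding.

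We show that this chain can be skipped. If the median of the block errors is large, then so is a certain product of quadratics, whose expectation is read off from the variances. This note contains:
\begin{itemize}
  \item A complete proof of Theorem~3 of \citet{gloptinets} by one use of Markov's inequality (Theorem~\ref{thm:main}). Section~\ref{sec:proof} is self-contained.
  \item An account of the steps this removes from the existing proofs (Section~\ref{sec:comparison}).
  \item Two complements, on which the proof does not depend (Appendix~\ref{app:extensions}). The same product bounds the moments of the median. Also, an inequality of \citet{maurer} yields a certificate for the plain empirical mean, with an error term four times smaller.
\end{itemize}

\subsection{Previous work}

\paragraph{Fourier certificates.}
Bounding $f_\star$ through the $\ell_1$ norm of the Fourier coefficients of $f-c-g$ is due to \citet{woodworth}. They also wrote this norm as an expectation over random frequencies, and gave a sampled certificate for bounded importance weights. \citet{gloptinets} identified the second moment of the weights with a squared Hilbert norm and brought in the MoM estimator. We keep these reductions and reprove them, in one line each. What we change is the concentration argument.

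\paragraph{Median of means.}
The estimator goes back to \citet{nemirovsky}, \citet{jerrum} and \citet{alon}. \citet{gloptinets} refer to \citet[Theorem~4.1]{devroye}, which is stated with other constants. The constants they use are those of \citet[Theorem~2]{lugosi}. The Chebyshev--Hoeffding proof given there is the simplest we know of in the literature, and it remains in current use; see for instance \citet[Lemma~D.1]{zhao}. Sharper forms of its second stage are known \citep[Lemma~1]{huber}, so the rate $(3/4)^{K/2}$ is not new.

\paragraph{Products and order statistics.}
Applying Markov's inequality to a product of independent factors is the idea of \citet{chernoff}. Quadratic factors appear in the analysis of a different mean estimator by \citet{catoni}, and multiplying independent non-negative statistics is routine in the theory of e-values \citep[Section~2.10]{ramdas}. The closest work on order statistics is that of \citet{papadatos}, who bounds their moments by comparison with sums of products of the variables. Similar moment bounds for medians are proved by \citet[Theorem~5]{larsen} and \citet[Theorem~3.4]{adenali}, using a union bound and an integral inequality. Section~\ref{sec:comparison} explains why these do not directly give the constants required here.

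\section{Computing certificates with a single product}
\label{sec:proof}

Fix a number $c\in\RR$ and integrable functions $f:\TT^d\to\RR$ and $g:\TT^d\to[0,\infty)$. The residual and its Fourier coefficients are
\[
  u=f-c-g,\qquad
  \hat u_\omega=\hat f_\omega-c\,\mathbf 1_{\omega=0}-\hat g_\omega
  \quad(\omega\in\ZZ^d).
\]
As in GloptiNets, $c$ and $g$ are chosen before any frequency is drawn. No structure is assumed on $g$.

\subsection{The Hilbert norm and the estimator}

\begin{definition}[The space $\HH_\lambda$]
Let $(\hat\lambda_\omega)$ be a probability distribution on $\ZZ^d$ with support $\Omega$. The space $\HH_\lambda$ consists of the functions
\begin{equation}\label{eq:space}
  v(x)=\sum_{\omega\in\Omega}\hat v_\omega\,e^{2\pi\mathrm i\,\omega\cdot x}
  \qquad\text{with}\qquad
  \hnorm{v}^2=\sum_{\omega\in\Omega}\frac{|\hat v_\omega|^2}{\hat\lambda_\omega}<\infty .
\end{equation}
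\end{definition}

The series converges absolutely, by the Cauchy--Schwarz inequality. A residual outside $\HH_\lambda$ has infinite norm, which makes the certificate below vacuous. We therefore take $u\in\HH_\lambda$.

\begin{definition}[MoM estimator]\label{def:mom}
Let $K,b\ge1$ be integers, let $N=Kb$, and fix a partition of $\{1,\dots,N\}$ into blocks $B_1,\dots,B_K$ of size $b$. Draw $\omega_1,\dots,\omega_N$ independently from $\hat\lambda$ and set
\[
  X_i=\frac{|\hat u_{\omega_i}|}{\hat\lambda_{\omega_i}},\qquad
  S_j=\frac1b\sum_{i\in B_j}X_i,\qquad
  M=\operatorname{median}(S_1,\dots,S_K).
\]
A median of $K$ values is any number such that at least $K/2$ of the values are greater than or equal to it, and at least $K/2$ are less than or equal to it. This covers all the usual conventions for even $K$.
\end{definition}

\subsection{Proving the certificate}

\begin{theorem}[MoM certificate; Theorem~3 of \citealp{gloptinets}]\label{thm:main}
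Let $\hat\lambda$ be any probability distribution on $\ZZ^d$, let $M$ be as in Definition~\ref{def:mom}, and let $\delta=e^{-K/8}$. With probability at least $1-(3/4)^{K/2}\ge1-\delta$,
\begin{equation}\label{eq:main}
  f_\star\;\ge\;c-M-4\sqrt2\,\hnorm{f-c-g}\sqrt{\frac{\log(1/\delta)}{N}} .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $u\ne0$, since otherwise $M=0$ and $f\ge c$. Put $\mu=\sum_\omega|\hat u_\omega|$ and $\tau=\hnorm{u}/\sqrt b$. The right-hand side of \eqref{eq:main} equals $c-M-2\tau$. Since $g\ge0$, and $|u|\le\mu$ by \eqref{eq:space}, we have $f=c+g+u\ge c-\mu$ everywhere. So \eqref{eq:main} holds whenever $|M-\mu|\le2\tau$.

By definition, $\EE X_i=\mu$ and $\EE X_i^2=\hnorm{u}^2$. The block errors $Z_j=(S_j-\mu)/\tau$ are independent, with $\EE Z_j^2=\Var(X_1)/(b\tau^2)\le1$. Hence
\[
  W=\prod_{j=1}^K\bigl(2+Z_j^2\bigr)
  \qquad\text{satisfies}\qquad \EE W\le3^K .
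\]
If $|M-\mu|>2\tau$, then at least half of the factors exceed $6$, because $M$ is a median of the $S_j$. The other factors are at least $2$, so $W\ge12^{K/2}$. By Markov's inequality and $1-\frac14\le e^{-1/4}$,
\[
  \PP\bigl(|M-\mu|>2\tau\bigr)\le\frac{3^K}{12^{K/2}}
  =\Bigl(\frac34\Bigr)^{K/2}\le e^{-K/8}. \qedhere
\]
\end{proof}

\begin{remark}[Certifying a candidate]
For $c=f(\hat x)$, Theorem~\ref{thm:main} gives the certificate $\epsilon_\delta=M+2\bar\sigma/\sqrt b$, where $\bar\sigma$ is any upper bound on $\hnorm{f-c-g}$. A function $h$ on $[-1,1]^d$ is handled as in \citet{gloptinets}, through $f(z)=h(\cos2\pi z_1,\dots,\cos2\pi z_d)$, which has the same range as $h$.
\end{remark}

\begin{remark}[The quoted deviation bound is recovered]
The second paragraph of the proof applies to any i.i.d.\ real variables $X_i$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, with $\tau=\sigma/\sqrt b$. It therefore also proves the two-sided MoM inequality that the original proof cites.
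\end{remark}

\section{Comparison with existing proofs}
\label{sec:comparison}

All the proofs below share the bound $f\ge c-\mu$, the first two moments of $X_i$, and the definition of a median. They differ in how they pass from $\EE Z_j^2\le1$ to the probability $e^{-K/8}$.

\paragraph{Chebyshev followed by Hoeffding.}
Written out, the proof of \citet{lugosi} does the following.
\begin{enumerate}
  \item It bounds $\PP(|Z_j|>2)$ by $1/4$ for each block, with Chebyshev's inequality.
  \item It introduces the count $L=\#\{j:|Z_j|>2\}$ and compares it with a binomial variable of parameters $K$ and $1/4$.
  \item It bounds the binomial tail by Hoeffding's inequality. The proof of that inequality needs Hoeffding's lemma on moment generating functions, Markov's inequality for an exponential, and an optimization of the exponent.
\end{enumerate}
Of these ingredients, only one use of Markov's inequality remains in Theorem~\ref{thm:main}. No probability is estimated for an individual block, and no count or moment generating function has to be controlled.

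\paragraph{Elementary variants.}
Hoeffding's lemma can be avoided by estimating the binomial sum term by term, or by applying Markov's inequality to $3^L$ as in Chernoff's method. Both variants still have two stages, a tail bound for each block feeding a tail bound for the count. The second is the nearest relative of our proof, since $W\ge2^K3^L$. The advantage of $W$ is that its expectation is $\prod_j(2+\EE Z_j^2)$, which involves only quantities that are given. This is why the first stage disappears.

\paragraph{Union bounds and moment bounds.}
Let $k=\lceil K/2\rceil$. Chebyshev's inequality and a union bound over sets of $k$ blocks give the failure probability $\binom Kk4^{-k}$. So does Markov's inequality applied to the moment bounds of \citet{papadatos} and \citet{larsen}. This quantity is of order $K^{-1/2}$, so it does not prove the theorem. Likewise, Lemma~4.1 of \citet{devroye} gives $L_0^{-K}$ at the threshold $2L_0\tau$, and says nothing at $2\tau$. These estimates discard the accurate blocks. In $W$, such a block contributes a factor of at least $2$, and the exponential decay comes from $2\cdot6>3^2$.

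\section{Limitations}

The statement of Theorem~\ref{thm:main} is not new, and the standard proof is already short once Hoeffding's inequality is granted. The gain is that the argument now has one stage and relies on no quoted concentration result. We do not know of this proof in the literature, but an argument this elementary may have been noticed before.

Like the original theorem, our result concerns the validity of the certificate. Its tightness depends on finding a good model $g$ and a usable bound on $\hnorm{u}$, which we do not address.

\section{Conclusion}

The GloptiNets certificate follows from the triangle inequality and two facts about $W=\prod_j(2+Z_j^2)$: its expectation is at most $3^K$, and its value is at least $12^{K/2}$ whenever the certificate fails.

\appendix

\section{Extensions}
\label{app:extensions}

Neither result below is used in the proof of Theorem~\ref{thm:main}.

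\subsection{Other thresholds and moments}

The product argument does not depend on the threshold $2$.

\begin{proposition}[Moments of a median]\label{prop:moments}
Let $Z_1,\dots,Z_K$ be independent real variables with $\EE Z_j^2\le1$, let $m$ be a measurable choice of their median, and let $k=\lceil K/2\rceil$. For every $a\ge0$,
\begin{equation}\label{eq:moments}
  \EE\bigl[(1+am^2)^k\bigr]\le(1+a)^K .
\end{equation}
In particular $\EE m^{2k}\le2^K$. Moreover, for $t\ge\sqrt2$ and $p=t^{-2}$,
\[
  \PP(|m|\ge t)\le\bigl(4p(1-p)\bigr)^{K/2}.
\]
\end{proposition}

\begin{proof}
At least $k$ of the $Z_j$ satisfy $|Z_j|\ge|m|$, so $(1+am^2)^k\le\prod_j(1+aZ_j^2)$. Taking expectations gives \eqref{eq:moments}, and $a=1$ gives the moment bound. By Markov's inequality, $\PP(|m|\ge t)\le(1+a)^K(1+at^2)^{-K/2}$. Now take $a=1-2p$, for which $1+a=2(1-p)$ and $1+at^2=(1-p)/p$.
\end{proof}

The tail bound coincides with the one given by Chebyshev's inequality followed by an optimized Chernoff bound, so merging the two stages costs nothing in the exponent. At $t=2$ the choice above is $a=1/2$, which explains the factors $2+Z_j^2$. For odd $K$, the bound $\EE m^{2k}\le2^K$ is the second inequality in Theorem~5 of \citet{larsen} with $q=2$, obtained here without their integral inequality.

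\begin{remark}[What Chebyshev's inequality discards]
The tail bounds $\PP(|Z_j|>t)\le t^{-2}$ alone do not imply \eqref{eq:moments}. Let $K=2k$, and let the $Z_j$ be i.i.d.\ and symmetric with $\PP(|Z_j|>t)=t^{-2}$ for $t\ge1$. Their upper median exceeds $t$ whenever $Z_1,\dots,Z_k$ all do. Hence $\PP(m>t)\ge(2t^2)^{-k}$ for $t\ge1$, and $\EE m^{2k}=\infty$.
\end{remark}

\subsection{A certificate without the median}

A certificate can fail only if $\mu$ is underestimated, and the weights $X_i$ are non-negative. The lower-tail inequality of \citet{maurer} therefore applies to their empirical mean. We include its proof.

\begin{proposition}[Certificate with the empirical mean]\label{prop:mean}
Let $\hat S=N^{-1}\sum_{i=1}^NX_i$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
  f_\star\;\ge\;c-\hat S-\hnorm{f-c-g}\sqrt{\frac{2\log(1/\delta)}{N}} .
\]
\end{proposition}

\begin{proof}
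Let $\mu=\sum_\omega|\hat u_\omega|$ and $s=\hnorm{u}$. As before, we may assume $s>0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $\theta>0$ satisfies
\[
  \EE e^{\theta(\mu-X_i)}\le e^{\theta\mu}\bigl(1-\theta\mu+\theta^2s^2/2\bigr)\le e^{\theta^2s^2/2}.
\]
Put $\epsilon=s\sqrt{2\log(1/\delta)/N}$ and $\theta=\epsilon/s^2$. Independence and Markov's inequality give
\[
  \PP(\mu-\hat S>\epsilon)\le e^{N(\theta^2s^2/2-\theta\epsilon)}=e^{-N\epsilon^2/(2s^2)}=\delta .
\]
The claim follows from $f_\star\ge c-\mu$.
\end{proof}

The error term is a quarter of the one in \eqref{eq:main}. Since $2\log(1/\delta)\le1/\delta$, Proposition~\ref{prop:mean} also implies the other probabilistic certificate of \citet{gloptinets}, their Theorem~2, whose error term is $\hnorm{f-c-g}/\sqrt{N\delta}$.

\end{document}
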